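# Does the adaptive ridge procedure have a regularization path?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive ridge procedure (AR) of Frommlet and Nuel imitates $L_0$ penalized regression by a sequence of weighted ridge fits. Its regularization path is computed by warm starts along an increasing grid of penalties. We ask whether this path converges when the grid is refined. For full rank linear regression, with each fit iterated to convergence, the answer is negative on open sets of data. This happens with two strongly correlated regressors and, given enough regressors, for designs arbitrarily close to orthogonal. On the same data, if the stabilizing constant $\delta$ is small, AR started from unit weights changes its model infinitely often in a bounded range of penalties. For $\delta=0$, the probability that the path on a fine Poisson grid contains the best subset model can be made arbitrarily close to any prescribed value. For $\delta=0$ and under explicit regularity conditions at the jumps, the path on such a grid converges in distribution to a Markov chain.

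## 1. Introduction

Penalized regression is rarely carried out for a single value of the penalty. One usually computes a whole path of estimates and then chooses among them. For the Lasso this path is well understood: in the full rank case it is continuous and has at most $(3^p+1)/2$ linear pieces [11]. For the $L_0$ penalty the size of the optimal model changes at most $p$ times. In both cases a grid of penalties merely samples a curve which exists independently of it.

For non-convex penalties the situation is less clear. Their paths can be discontinuous [16, 17], and warm starts may give different results from a fixed initial estimate [9]. Still, once the algorithm and the direction of travel are fixed, one expects all sufficiently fine grids to give the same path.

The adaptive ridge procedure goes back to Rippe et al. [13] and was developed for regression by Frommlet and Nuel [7]. Oracle properties of its unsmoothed version, known as broken adaptive ridge, were proved in [5]. A review is given in [1], and recent high-dimensional results for a coordinatewise variant are in [4]. To tune AR, Frommlet and Nuel increase the penalty from almost zero, start each fit at the preceding estimate, and pick the model with the best information criterion along the way. It does not seem to have been examined whether this recipe defines a path in the limit of fine grids.

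We show that in general it does not. When a stable fixed point of AR disappears, the iteration lingers near its former position for a long time. The fractional part of this time determines which points are visited afterwards, and it does not settle as the grid is refined. If one of these points has a coordinate very close to zero, the corresponding variable is lost.

The slow passage itself is a classical subject in dynamical systems. Its description by a phase is due to Newhouse, Palis and Takens [12] and, for holomorphic maps, to Lavaurs [10] and Douady [6]. Jumps with an unpredictable destination were found in forced oscillators by Thompson and Soliman [15]. Their scaling on fractal basin boundaries was studied by Breban, Nusse and Ott [3], which is the work closest to ours. Lemma 2.1 below is a version of these known results, proved here in the form needed for warm starts. What is new is that the phase changes the model selected by AR. We prove that it does so on open sets of data, with the smallest possible number of regressors, arbitrarily near orthogonality, and with essentially any probability.

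Section 2 relates the grid to the phase. Section 3 first describes designs for which the path exists and then constructs the two families for which it does not. Section 4 draws conclusions for model selection and for repeated jumps, and Section 5 discusses what remains open.

## 2. General Framework

### The Problem

Let $X\in\mathbb R^{n\times p}$ have full column rank and $X_j^TX_j=n$. With the AR penalty $\tilde\lambda$ and the error variance $\sigma^2$, put
$$C=X^TX/n,\qquad c=X^Ty/n,\qquad \hat\beta=C^{-1}c,\qquad K=\tilde\lambda\sigma^2/n .$$
We call $(C,c)$ the data and assume that no $\hat\beta_j$ vanishes. Every positive definite correlation matrix $C$ and every vector $c$ can occur when $n>p$. Inequalities between vectors, and $1/\beta$, are understood componentwise.

One step of AR is the map
$$T_K(\beta)=(C+KD^{-1})^{-1}c=D(D+KC^{-1})^{-1}\hat\beta,\qquad D=\operatorname{diag}(\beta_j^2+\delta^2). \tag{1}$$
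The second expression is analytic in all arguments when $K>0$ or $D$ is invertible. It also covers $\delta=0$, in which case a zero coordinate stays zero. The *model* of an estimate $\beta$ is $\{j:|\beta_j|>\delta\}$.

**Definition 2.1.** The *cold start* iterates $T_K$ from $(C+KI)^{-1}c$, which corresponds to unit initial weights. The *warm path* on a grid $0<K_1<K_2<\dots$ uses the cold start at $K_1$ and starts at $K_{i+1}$ from the limit obtained at $K_i$.

We consider equidistant grids $h,2h,\dots$ and Poisson grids, formed by a Poisson process of intensity $1/h$. The question is what happens as $h\to0$. Note that (1) is equivariant under the scaling
$$(c,\beta,\delta,K)\mapsto(\alpha c,\alpha\beta,\alpha\delta,\alpha^2K),\qquad\alpha>0. \tag{2}$$

### Branches and folds

A fixed point is *stable* if its Jacobian has spectral radius below one. By the implicit function theorem it lies on a *branch*, that is, a maximal continuous family of stable fixed points indexed by an interval of penalties. The *least squares branch* begins at $\hat\beta$ for $K=0$.

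For $\delta=0$, restricting all matrices to the support of $\beta$, we have
$$\frac{\partial (T_K)_i}{\partial\beta_j}=2K\,[(C+KD^{-1})^{-1}]_{ij}\,\frac{(T_K\beta)_j}{\beta_j^3}, \tag{3}$$
while derivatives with respect to zero coordinates vanish. On its support a fixed point solves $C\beta+K/\beta=c$. Its Jacobian there is $I-(C+KD^{-1})^{-1}H$, where $H=C-KD^{-1}$. The eigenvalues are positive, and stability means that $H$ is positive definite.

If $\beta\ne\beta'$ are fixed points with the same support and $\Delta=\beta-\beta'$, then
$$\Delta^TC\Delta=K\sum_j\frac{\Delta_j^2}{\beta_j\beta_j'}<\frac K2\sum_j\Delta_j^2\left(\beta_j^{-2}+\beta_j'^{-2}\right). \tag{4}$$
Thus each support carries at most one fixed point with $H$ positive semidefinite.

**Definition 2.2.** Let a branch end at $(K^*,\beta^*)$. If $\delta=0$, delete the zero coordinates. The endpoint is a *regular fold* if the following hold.

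- The Jacobian is invertible, has the simple eigenvalue $1$, and has all other eigenvalues inside the unit circle.
- The right and left eigenvectors $v,\ell$ for the eigenvalue $1$, with $\ell^Tv=1$, can be chosen so that
$$a=\ell^T\partial_KT>0,\qquad b=\tfrac12\ell^T\partial_\beta^2T(v,v)>0 .$$

For $\delta=0$ write $T_K(\beta)=\beta-(C+KD^{-1})^{-1}(C\beta+K/\beta-c)$. Since $Hv=0$, we obtain with $u_j=v_j/\beta_j^*$ that
$$\ell=\frac{D^{-1}v}{\sum u_j^2},\qquad a=-\frac{\sum u_j}{2K^*\sum u_j^2},\qquad b=-\frac{\sum u_j^3}{2\sum u_j^2}. \tag{5}$$

We use the standard reduction by a centre manifold and its strong stable foliation ([8]; [14, Chapter 5]). It applies to any smooth family of maps at a regular fold and reads as follows. Put $\mu=K-K^*$. There are local coordinates $(x,s)$, with $x$ scalar, which are $C^4$ jointly in $\beta$, $\mu$ and any further parameters. In these coordinates each step shrinks $|s|$ by at least a fixed factor and acts on $x$ by
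$$f_\mu(x)=x+d_\mu(x),\qquad d_\mu(x)=a\mu+bx^2+O(|x|^3+|\mu x|+\mu^2). \tag{6}$$
For $\mu=0$ one has $x=\ell^T(\beta-\beta^*)+O(|\beta-\beta^*|^2)$.

We work in a small box $|x|,|s|<r$. A point is called *incoming* if one of its iterates under $T_{K^*}$ lies in the box and has $x<0$.

### The phase of a jump

The following construction uses only the reduction, so it is valid for any smooth family of maps. For small $\mu\ge0$ we have $d_\mu(x)\asymp\mu+x^2$ and $(d_\mu')^2=O(d_\mu)$. The number of iterations is approximately measured by
$$\tau_\mu(x)=\int_r^x\frac{dt}{d_\mu(t)}+\frac12\log d_\mu(x),$$
where $x>0$ is required if $\mu=0$. The error made in one step is
$$e_\mu(x)=\int_x^{f_\mu(x)}\frac{dt}{d_\mu(t)}+\frac12\log\frac{d_\mu(f_\mu(x))}{d_\mu(x)}-1,$$
which is defined and continuous for $(\mu,x)\ne(0,0)$.

For $0\le t\le1$, Taylor's formula gives $d(x+td(x))=d(x)\,[1+td'(x)+O(d(x))]$. Hence the integral in $e_\mu$ equals $1-d'/2+O(d)$, and the logarithmic term equals $d'/2+O(d)$. Applying the same expansion to $\tau'=(1+d'/2)/d$, we find
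$$e_\mu(x)=O(d_\mu(x)),\qquad \tau_0'(f_0(x))f_0'(x)=\tau_0'(x)\,[1+O(d_0(x))]. \tag{7}$$

Along an orbit the values of $d_\mu$ add up to the distance travelled, so these errors are summable. We can therefore define
$$\phi(x)=\lim_{m\to\infty}\left[\tau_0(f_0^{-m}x)+m\right]=\tau_0(x)-\sum_{m\ge1}e_0(f_0^{-m}x)\qquad(x>0),$$
$$E(x)=\sum_{m\ge0}e_0(f_0^mx)\quad(x<0),\qquad E(0)=0 .$$
By the second part of (7) the derivatives in the first limit also converge locally uniformly. Thus $\phi$ is an increasing $C^1$ function with $\phi'\sim1/d_0$ at $0$ and $\phi\circ f_0=\phi+1$.

For very negative $\theta$ let $U(\theta)$ be the point with coordinates $(\phi^{-1}(\theta),0)$. Extend $U$ to a continuous curve on $\mathbb R$ by
$$U(\theta+1)=T_{K^*}(U(\theta)).$$
It leaves $\beta^*$ in the direction $v$. Up to a shift of $\theta$ it does not depend on the coordinates. Indeed, its initial part consists of the points other than $\beta^*$ with a full backward orbit in the box, and its parametrization is determined by
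$$U(\theta+t)-U(\theta)\sim t\,[U(\theta+1)-U(\theta)]\qquad(\theta\to-\infty). \tag{8}$$

**Definition 2.3.** A stable fixed point $\beta^\circ$ of $T_{K^*}$ is an *outcome* of the fold if $U(\theta+m)\to\beta^\circ$ as $m\to\infty$ for some $\theta$. These $\theta$ are its *phases*. They form an open set of period one, whose measure in $[0,1)$ is the *mass* $P(\beta^\circ)>0$.

Now let $\mu\downarrow0$, and take starting points in the box with $x_0\to\bar x\le0$. Let $m$ be the first index with $x_m\ge r/2$. Then $m\to\infty$ and $s_m\to0$, and along a subsequence $x_m$ tends to some $x$. We have
$$\tau_\mu(x_m)=\tau_\mu(x_0)+m+\sum_{i<m}e_\mu(x_i).$$
By (7) the terms with $|x_i|\le\gamma$ contribute $O(\gamma+\mu)$. For fixed $\gamma$ only boundedly many terms remain. They lie at the two ends of the orbit, which converge to the forward orbit of $\bar x$ and the backward orbit of $x$ under $f_0$. Letting $\gamma\to0$ gives
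$$\tau_\mu(x_0)+E(\bar x)+m\to\phi(x).$$
The $m$-th iterate tends to $U(\phi(x))$. If $\phi(x)$ is a phase of $\beta^\circ$, a fixed number of further steps leads into a neighbourhood of $\beta^\circ$ on which all nearby $T_K$ are contractions. The argument applies to every subsequence, so we have proved

**Lemma 2.1.** *Let $\mu\downarrow0$ and $x_0\to\bar x\le0$. Suppose that $\tau_\mu(x_0)+E(\bar x)$ converges modulo one to a phase of $\beta^\circ$. Then eventually the iteration converges to the branch through $\beta^\circ$.*

### Dependence on the grid

We first check that on a fine grid the warm path follows a branch up to its fold. For small $K_1$ the cold start is close to $\hat\beta$ and converges to the least squares branch. On compact parts of a branch the maps contract on neighbourhoods of uniform size, so the path stays on it.

Near the fold, the branch point at $K^*-\mu'$ has $s=0$ and $x\sim-\sqrt{a\mu'/b}$. In the coordinates belonging to the next penalty $K^*+\mu$, its first coordinate is
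$$x_0=-\sqrt{a\mu'/b}\,(1+o(1))+O(|\mu|+\mu'). \tag{9}$$
If $-\mu'<\mu<0$, then $x_0<0$, and $f_\mu$ takes it to the stable fixed point. Thus the jump occurs at the first grid point with $\mu>0$, and it is governed by $\tau_\mu(x_0)$ modulo one.

*Equidistant grids.* Fix a large integer $k$ and let $h$ decrease through $(K^*/(k+1),K^*/k)$. Then $\mu\to0$, while $x_0$ tends to a negative limit. So $\tau_\mu(x_0)$ varies continuously and tends to $-\infty$. Any prescribed phase is therefore attained at some $h_k$ in this interval. Lemma 2.1 applies as $k\to\infty$, with $\bar x=0$.

*Poisson grids.* Here $\mu=ht$ and $\mu'=ht'$, where $t,t'$ are independent standard exponential variables, up to an event of vanishing probability. Implicit differentiation in (6) gives $\partial x_0/\partial\mu'\sim-\frac12\sqrt{a/(b\mu')}$, and (9) gives $d_\mu(x_0)\sim ah(t+t')$. Hence
$$\sqrt h\;\frac{\partial\tau_\mu(x_0)}{\partial t'}\longrightarrow-\frac1{2(t+t')\sqrt{ab\,t'}}$$
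locally uniformly in $t,t'>0$. The limit does not vanish. A change of variables and the Riemann–Lebesgue lemma then show that the nonconstant Fourier coefficients of the law of $\tau_\mu(x_0)$ modulo one tend to zero. The phase is thus asymptotically uniform.

Lemma 2.1 holds uniformly on compact sets of phases of $\beta^\circ$. So this outcome has probability at least $P(\beta^\circ)-o(1)$. The pairs $(t,t')$ at different folds are asymptotically independent.

*Cold starts.* Suppose that the cold starting point at $K^*$ is incoming. A fixed number of steps then leads into the box, with $x_0$ continuous in $\mu$ and $x_0\to\bar x<0$. Substituting $t=\sqrt\mu\,t'$ in the integral shows that $\tau_\mu(x_0)\sim-\pi/\sqrt{ab\mu}$. By continuity the equation $\tau_\mu(x_0)+E(\bar x)=\theta-m$ has a solution $\mu$ for every large integer $m$.

*Perturbations.* Let the maps depend smoothly on further parameters. The fold persists, by the implicit function theorem applied to $d=\partial_xd=0$, and so does the branch leading to it. After recentring, the bounds (7) are uniform, so that $\phi$ and $U$ depend continuously on the parameters. A compact set of phases of an outcome therefore remains a set of phases of the perturbed outcome. Incoming points remain incoming.

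Altogether we have

**Proposition 2.1.** *Let $\mathcal B_0$ be the least squares branch. For $i=1,\dots,k$ suppose that $\mathcal B_{i-1}$ ends in a regular fold which has an outcome of mass $P_i$ on the branch $\mathcal B_i$. Let $K^*,a,b$ refer to the first fold.*

1. *There are equidistant grids of arbitrarily small mesh on which the warm path passes from $\mathcal B_0$ to $\mathcal B_1$.*
2. *On a Poisson grid the warm path runs through $\mathcal B_0,\dots,\mathcal B_k$ with probability at least $P_1\cdots P_k-o(1)$ as $h\to0$.*
3. *If the cold starting point at $K^*$ is incoming, there are penalties $K^{(m)}$ with $K^{(m)}-K^*\sim\pi^2/(ab\,m^2)$ at which the cold start converges to $\mathcal B_1$.*
4. *The first fold, its outcomes and its incoming points persist under small changes of the parameters, including $C$, $c$ and $\delta$. The masses are lower semicontinuous.*

A fold with two outcomes thus leads to the following behaviour.

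**Definition 2.4.** The data are *indeterminate* between models $M\neq M'$ if, for all nearby data and all sufficiently small $\delta\ge0$, there is an interval $(K^*,K^{**})$ with two properties.

- (a) For each of the two models there are equidistant grids of arbitrarily small mesh on which the warm path has that model throughout the interval.
- (b) The cold start selects each of the two models at penalties arbitrarily close to $K^*$ from above.

By (a) the warm path has no limit as $h\to0$. By (b) the cold start changes its model infinitely often.

Two observations reduce indeterminacy to the case $\delta=0$. First, by (1) the zero coordinates of an outcome become $O(\delta^2)$ under perturbation, so its model does not change. Second, replace $c$ by $\alpha c$ and undo the scaling (2). The cold starting point becomes $(C+\alpha^2KI)^{-1}c$, which tends to $\hat\beta$ as $\alpha\to0$. Proposition 2.1 therefore gives

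**Corollary 2.1.** *Suppose that for $\delta=0$ the least squares branch ends in a regular fold with outcomes of models $M\ne M'$, and that $\hat\beta$ is incoming. Then $(C,\alpha c)$ is indeterminate between $M$ and $M'$ for all small $\alpha>0$.*

**Remark.** By (2), property (a) then also holds on an open set of data for any prescribed $\delta$, such as the value $10^{-5}$ used in [7].

## 3. Linear Regression

Unless stated otherwise the calculations in this section are for $\delta=0$.

### 3.1 Orthogonal and negatively correlated regressors

Recall that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. The inverse is entrywise positive if those entries are negative [2, Chapter 6].

Assume first that $C_{ij}\le0$ for $i\ne j$ and that $c>0$. By (1) and (3), on the nonnegative orthant $T_K$ takes values in $[0,\hat\beta]$, increases with $\beta$ and decreases with $K$. The orbit of $\hat\beta$ therefore decreases to the largest fixed point $\bar\beta(K)$, which is decreasing in $K$. Every starting point between $\bar\beta(K)$ and $\hat\beta$ has the same limit. For small $K_1$ the cold start has this limit as well. Induction along the grid yields

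**Proposition 3.1.** *Let $\delta=0$, $c>0$ and $C_{ij}\le0$ for $i\ne j$. On every grid with $K_1$ small enough, the warm path equals $\bar\beta(K_i)$.*

After changes of sign this includes orthogonal designs. Both counterexamples below will have negative correlations and only one negative entry in $c$. To prepare them, assume that $C_{ij}<0$ for $i\neq j$ and that $\hat\beta>0$.

On the least squares branch $H$ is positive definite. Hence $\beta_j^2>K$ and $d\beta/dK=-H^{-1}(1/\beta)<0$. The branch thus ends at some $(K^*,\beta^*)$ with $0<\beta^*<\hat\beta$, where $H$ is positive semidefinite and singular. By the Perron–Frobenius theorem, applied to $I-H$, the kernel of $H$ is spanned by a vector $v<0$. By (5) the fold is regular and $\ell<0$.

Let $\beta>0$ be any fixed point at $K^*$. Subtracting the two fixed point equations and multiplying by $v^T$ gives
$$\sum_j v_j\frac{(\beta_j-\beta_j^*)^2}{\beta_j\,\beta_j^{*2}}=0,$$
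so that $\beta=\beta^*$.

Finally let $\beta>\beta^*$. Write $T=T_{K^*}$, and let $D_*$ be the value of $D$ at $\beta^*$. Then
$$(C+K^*D^{-1})(T\beta-\beta^*)=K^*(D_*^{-1}-D^{-1})\beta^*>0,$$
$$(C+K^*D^{-1})(\hat\beta-T\beta)=K^*D^{-1}\hat\beta>0 .$$
Thus $\beta^*<T\beta<\hat\beta$, and by (3) the map $T$ is increasing on $\{\beta>\beta^*\}$. The orbit of $\hat\beta$ therefore decreases to $\beta^*$ while staying strictly above it. As $\ell<0$, it eventually has $x<0$. This proves

**Lemma 3.1.** *Let $\delta=0$, $\hat\beta>0$ and $C_{ij}<0$ for $i\ne j$. Then the least squares branch ends in a regular fold with $v<0$, the point $\hat\beta$ is incoming, and $\beta^*$ is the only positive fixed point of $T_{K^*}$.*

### 3.2 Two correlated regressors

Let $p=2$ and $\rho=1-\varepsilon$, and take
$$C_{12}=-\rho,\qquad c=\left(2\sqrt\varepsilon+\sqrt6,\ 2\sqrt\varepsilon-\sqrt6\right).$$
We show that for small $\varepsilon$ both $\{1\}$ and $\emptyset$ are outcomes. Since
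$$\hat\beta=\frac2{\sqrt\varepsilon}(1,1)+\frac{\sqrt6}{1+\rho}(1,-1)>0,$$
Lemma 3.1 applies.

*Two bounds.* Write $\|\beta\|_C^2=\beta^TC\beta=\rho(\beta_1-\beta_2)^2+\varepsilon|\beta|^2$. Any image $\beta'=T_K\beta$ satisfies $K\beta_j'=\beta_j^2\,[C(\hat\beta-\beta')]_j$. It follows that $\beta'^TC(\hat\beta-\beta')\ge0$. Both $\|\beta'\|_C^2$ and $\|\hat\beta-\beta'\|_C^2$ are therefore at most $\|\hat\beta\|_C^2=8+12/(1+\rho)<16$. Consequently
$$|\beta_1'-\beta_2'|\le5,\qquad|\beta_j'|\le4\beta_j^2/K. \tag{10}$$
In particular the first bound holds at $\beta^*$ and along $U$.

*Location of the fold.* Put $k_j=K/\beta_j^2$. At the fold $\det H=0$ reads $(1-k_1)(1-k_2)=\rho^2$, with $0<k_j<1$. Thus $k_1+k_2\sim2\varepsilon$. The sum of the fixed point equations is
$$\varepsilon(\beta_1^*+\beta_2^*)+K^*\left(1/\beta_1^*+1/\beta_2^*\right)=4\sqrt\varepsilon. \tag{11}$$
The left side is at least $4\sqrt{\varepsilon K^*}$, so $K^*\le1$. Its second term is at most $\sqrt{2K^*(k_1+k_2)}\le(2+o(1))\sqrt\varepsilon$. Hence $\beta_1^*+\beta_2^*\to\infty$, and (10) gives $\beta_1^*\sim\beta_2^*\sim\sqrt{K^*/\varepsilon}$. Inserting this into (11) shows that $K^*\to1$.

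*The outcome $\{1\}$.* Written out, the map at $K^*$ is
$$T\beta=\frac{\left(c_1+\rho c_2+c_1k_2,\ \ c_2+\rho c_1+c_2k_1\right)}{(1+k_1)(1+k_2)-\rho^2}. \tag{12}$$
Here $c_2<0$, and both $c_1+\rho c_2$ and $c_2+\rho c_1$ are asymptotic to $4\sqrt\varepsilon$. Let
$$R=\sqrt{K^*|c_2|/(c_2+\rho c_1)}\asymp\varepsilon^{-1/4}.$$
On the convex set $\{\beta_1>R,\ \beta_2>0\}$ the map is positive, and hence increasing by (3).

Suppose that $U_1(\theta)>R$ for all $\theta$. By (10) the whole curve lies in this set. Since $v<0$, we have $U(\theta+1)<U(\theta)<\beta^*$ for very negative $\theta$. The orbit then decreases to a positive fixed point different from $\beta^*$, contrary to Lemma 3.1.

As $\beta_1^*>R$, there is thus a $\theta$ with $U_1(\theta)=R$. For this phase (12) gives
$$U(\theta+1)=(|c_2|/\rho,\ 0).$$
From here on the iteration is $\beta_1\mapsto c_1\beta_1^2/(\beta_1^2+K^*)$. Because $c_1^2>4K^*$, it has a stable positive fixed point which attracts every $\beta_1>c_1/2$. This includes $|c_2|/\rho$ for small $\varepsilon$.

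*The outcome $\emptyset$.* The continuous function $U_1$ runs from $\beta_1^*\sim\varepsilon^{-1/2}$ down to $|c_2|/\rho$. It therefore takes the value $\varepsilon^{-1/8}$ at some $\theta'$. There $k_1\sim k_2\sim\varepsilon^{1/4}$ by (10), and (12) gives
$$U(\theta'+1)\to\tfrac12\sqrt6\,(1,-1)\qquad(\varepsilon\to0).$$
At points with nonzero coordinates, (12) extends continuously to $\varepsilon=0$, $K^*=1$. The limiting map sends $t(1,-1)$ to $t'(1,-1)$, where
$$t'=\frac{\sqrt6\,t^2}{1+2t^2}\le\frac{\sqrt3}2\,t .$$
After a fixed number of steps both coordinates are therefore below $1/8$ in absolute value, for all small $\varepsilon$. The second bound in (10) then forces convergence to $0$.

The sign of the correlation can be reversed by changing the sign of a regressor. Corollary 2.1 now gives

**Proposition 3.2.** *There is $\rho_0<1$ with the following property. For every design with two regressors and $\rho_0<|C_{12}|<1$, there is a vector $c$ for which the data are indeterminate between $\{1\}$ and $\emptyset$.*

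**Remark.** The set of such $c$ is open. It thus has positive probability under every linear model with this design and normal errors.

### 3.3 Nearly orthogonal case

One might blame the preceding example on collinearity, or suspect that one of its outcomes is always very rare. We now exclude both explanations. Fix $0<\varepsilon\le1/4$ and $0<q<1$. We shall choose a small $\eta>0$, then $A\ge3/\eta$, and finally a large integer $N$.

Put $p=N+1$ and $\chi=\sqrt{1-\varepsilon/2}$. For distinct $i,j\le N$ let
$$C_{ij}=-\frac{\varepsilon}{2(N-1)},\qquad C_{ip}=-\frac{A\chi}N,\qquad c_i=2\chi,\qquad c_p=-A(1-\eta). \tag{13}$$
In operator norm, $\|C-I\|\le\varepsilon/2+A/\sqrt N<\varepsilon$ for large $N$. The plane of vectors $(\xi/\chi,\dots,\xi/\chi,z)$ is invariant. On it, with $\nu=1/N$, one step of AR reads
$$(1+K/\xi^2)\,\xi'=2+\nu Az',\qquad(1+K/z^2)\,z'=g(\xi'),\qquad g(\xi)=A(\xi-1+\eta). \tag{14}$$
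After clearing denominators this is an analytic family of maps for $\nu A^2<1$. We first study $\nu=0$.

*The limiting system.* The least squares branch has $\xi=1+\sqrt{1-K}$, and $z$ is the larger root of $z^2-g(\xi)z+K$. As $g(1)\ge3$, the branch ends at $K^*=1$ in a regular fold $(1,z^*)$ with $z^*>1$.

At this penalty the first coordinate evolves on its own by $F(\xi)=2\xi^2/(1+\xi^2)$. So $U$ is a graph $z(\xi)$ over $(0,1)$. By (8) the correspondence between $\xi$ and the phase can be taken independent of $A$. Along an orbit $\xi_m\to0$, and $\zeta=1/|z|$ obeys
$$\zeta_m=\frac{1+\zeta_{m-1}^2}{|g(\xi_m)|}.$$
Since $|g(0)|>2$, the limiting recursion has an attracting fixed point $\zeta_-<1$ and a repelling fixed point $\zeta_+>1$. Every orbit tends to $\zeta_-$, to $\zeta_+$ or to $\infty$. The first case is the outcome $\{p\}$ and the last is the outcome $\emptyset$. Let $Z\subset(0,1)$ be the set of $\xi$ leading to $\zeta_+$. It is closed in $(0,1)$, because the other two cases are open.

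*The set $Z$ has measure zero.* We first show that $z(\xi)$ is analytic. In the variable $\omega=1/\xi-1$ the map $F^{-1}$ is $\omega\mapsto\sqrt{1+2\omega}-1$. It sends each small half-disc $\{\operatorname{Re}\omega>0,\ |\omega|<r\}$ into itself. The right side of the invariance equation
$$z(\xi)=g(\xi)\,\frac{z(F^{-1}\xi)^2}{1+z(F^{-1}\xi)^2}$$
is a uniform contraction on functions with values near $z^*$, both on such a half-disc and on its real segment. It preserves holomorphy. Hence $z(\xi)$ is analytic for $\xi<1$ close to $1$, and by the same equation on all of $(0,1)$.

In the same way, the equation $S(\xi)=\sqrt{-g(F\xi)\,S(F\xi)-1}$ is a contraction for functions with values near $\zeta_+$ on a small disc around $0$. It defines an analytic invariant graph $\zeta=S(\xi)$. Vertical distances from this graph are expanded near $(0,\zeta_+)$, and a point off the graph never lands on it. So for small $\xi$ an orbit tends to $\zeta_+$ exactly when it lies on the graph.

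It follows that near each of its points $Z$ is the zero set of an analytic function. If $Z$ had positive measure, its interior would be nonempty and closed in $(0,1)$, and so $Z=(0,1)$. But $z(1-\eta)=0$, so that $1-\eta\notin Z$. We conclude that $P(\{p\})+P(\emptyset)=1$. Both masses are lower semicontinuous in $A$, and therefore both are continuous.

*The masses take every value.* Let $A=3/\eta$. Then $|g(\xi)|\le1$ whenever $|\xi-1+\eta|\le\eta/3$. As long as $1-\xi\le4\eta/3$, the steps satisfy
$$\xi-F(\xi)\le(1-\xi)^2/2<\eta^2 .$$
Every orbit thus has at least $\lfloor2/(3\eta)\rfloor$ consecutive steps with $\zeta_m\ge1+\zeta_{m-1}^2$. For small $\eta$ this doubly exponential growth carries $\zeta$ beyond $2A$. Afterwards $\zeta$ at least doubles in each step, because $|g|\le A$. Hence $P(\{p\})=0$.

Now let $A\to\infty$. Except for one phase, the orbit $(\xi_m)_{m\in\mathbb Z}$ keeps a positive distance from $1-\eta$. For large $A$ we then have $|g(\xi_m)|\ge2$ for all $m$. The inequality $\zeta_m\le1$ holds in the distant past and is preserved, so the limit is $\zeta_-$. By dominated convergence $P(\{p\})\to1$. We can therefore fix $A$ with $P(\{p\})=q$.

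*Return to the regression problem.* By the perturbation argument of Section 2, for large $N$ the planar system (14) has both outcomes, with masses exceeding $q-\varepsilon$ and $1-q-\varepsilon$. Its least squares point is close to $(2,A(1+\eta))$. Thus $\hat\beta>0$, and Lemma 3.1 applies to (13).

By symmetry the least squares branch of (13) and the Perron vector $v$ lie in the invariant plane. The fold of the full system is therefore the planar fold. By the characterization of $U$ given with (8), the two curves agree as well. Both outcomes are stable in $\mathbb R^p$, since their first $N$ coordinates vanish. Corollary 2.1 and Proposition 2.1 yield

**Proposition 3.3.** *For every $0<\varepsilon\le1/4$ and $0<q<1$ there are $p$ and data with $\|C-I\|<\varepsilon$ which are indeterminate between $\{p\}$ and $\emptyset$. For all nearby data, all small $\delta\ge0$ and all sufficiently fine Poisson grids, the warm path jumps from the full model to $\{p\}$ with probability greater than $q-\varepsilon$, and to $\emptyset$ with probability greater than $1-q-\varepsilon$.*

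## 4. Further Consequences

### 4.1 Model selection along the path

The two outcomes in Section 3.3 are far from being equally good. Consider the $L_0$ criterion
$$\mathrm{RSS}(M)/n+\Lambda|M|, \tag{15}$$
which is equivalent to BIC for $\Lambda=\sigma^2\log(n)/n$. Take the data (13) and $\Lambda=7$.

Add $j$ of the first $N$ regressors to $\emptyset$ or to $\{p\}$. Their partial scores are at most $2+o(1)$ in absolute value as $N\to\infty$. Their partial Gram matrix has eigenvalues above $1-\varepsilon\ge3/4$. The first term of (15) therefore drops by less than $6j$. Regressor $p$ alone lowers it by $c_p^2\ge9(1-\eta)^2/\eta^2$.

Hence $\{p\}$ is the unique minimizer of (15). The empty model exceeds the minimum by $c_p^2-7$, and the full model exceeds it by more than $N$. Both differences can be made as large as we like. If the outcome is $\emptyset$ and $\delta=0$, these two are the only models on the path. Rescaling by (2) gives

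**Proposition 4.1.** *Let $\delta=0$, $\Lambda>0$, $L>0$, $0<q<1$ and $0<\varepsilon\le1/4$. For some $p$ there is a nonempty open set of data with $\|C-I\|<\varepsilon$ on which, for all sufficiently fine Poisson grids, the following hold.*

- *With probability greater than $q-\varepsilon$, the warm path contains the unique minimizer of (15).*
- *With probability greater than $1-q-\varepsilon$, every model on the path exceeds the minimum by more than $L\Lambda$.*

### 4.2 Repeated jumps

Let $\delta=0$. At a fold $H$ is positive semidefinite. By (4), every outcome therefore has a strictly smaller model, and there is at most one outcome for each model. Only finitely many sequences of branches can thus occur. If the masses add up to one at every fold, then so do the lower bounds in part 2 of Proposition 2.1, and they must be limits. This gives the object which replaces the path.

**Proposition 4.2.** *Let $\delta=0$. Consider the least squares branch and all nonzero branches which can be reached from it through outcomes. Suppose that each of them ends in a regular fold whose masses sum to one. Then, as $h\to0$, the sequence of branches visited on a Poisson grid converges in distribution to the Markov chain whose transition probabilities are the masses. The chain reaches the empty model in at most $p$ steps.*

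The randomness can accumulate from jump to jump. Take $m$ mutually orthogonal copies of (13), with $q=1/2$ and $c_p^2>12K^*$. Multiply their vectors $c$ by distinct numbers in $[1,\sqrt2]$. The blocks evolve separately. Their folds lie at distinct penalties in $[K^*,2K^*]$, so their phases are asymptotically independent. In each block the branch with one variable persists beyond $3K^*$. Applying the bounds on the two masses to each block, we obtain

**Proposition 4.3.** *Let $\delta=0$ and $0<\varepsilon\le1/4$. There is $p_0$ such that for every $m$ there are data with $mp_0$ regressors and $\|C-I\|<\varepsilon$, and an interval of penalties, with the following property. For all sufficiently fine Poisson grids, each of $2^m$ different models is selected on this interval with probability at least $(1/2-\varepsilon)^m$, and no model is selected with probability above $(1/2+\varepsilon)^m$.*

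## 5. Discussion

For orthogonal regressors the warm path of AR is a well defined curve. We have seen that this property is lost with two correlated regressors, and that no dimension-free bound on $\|C-I\|$ restores it. The model reached after a jump can depend on where the grid points fall, and refining the grid does not remove this dependence. When AR is used to search for a good value of an information criterion, it is therefore reasonable to compare several randomly perturbed grids.

For $\delta=0$ there is a simple warning sign. Suppose that a coefficient has opposite signs at two consecutive grid points $K_i$ and $K_{i+1}$. Start from the estimate at $K_i$ and let $K$ vary between the two. Some fixed iterate of that coefficient changes sign, so it vanishes at an intermediate $K$. Inserting this one grid point removes the variable from the rest of the path.

Our results have some limitations. They concern exact iteration to convergence in full rank linear regression. They do not cover finite stopping rules, the Newton–Raphson version of [7], or coordinatewise algorithms such as that of [4]. The proofs give no numerical values for $\rho_0$ or $p_0$, and they do not tell how common indeterminate data are in applications. Finally, the hypotheses of Proposition 4.2 have not been shown to hold for almost all data. The main difficulty is to exclude that a whole arc of $U$ is attracted to an unstable fixed point. The other propositions do not rely on these hypotheses.
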